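\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cG{\mathcal{G}}
\def\eps{\epsilon}
\newcommand{\fin}{\begin{flushright}$\square$\end{flushright}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}

\begin{document}
\begin{center}
{\LARGE\bf The Merton Problem with Non-Exponential Discounting:\\[2mm]
an Existence Criterion and the Exact Gain from Deviating}

\vspace{8mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We study investment and consumption on a finite horizon $T$, in a Black--Scholes market with positive excess return, for any positive $C^1$ discount function. Ekeland and Pirvu showed that a smooth concave solution of a certain integral equation yields an equilibrium policy, provided it exists and meets several technical conditions. We only ask that the utilities of consumption and of final wealth be nondecreasing, right-continuous, sublinear and not both eventually constant. We prove that the equation, with its natural terminal condition, has such a solution on $(0,T)$ if and only if $T$ does not exceed an explicit horizon, which is independent of the discounting. The solution is unique without any growth condition, and it always yields an equilibrium. We also compute the most that can be gained by deviating during a time $\eps$. At every state the gain is $A\eps^{5/2}+o(\eps^{5/2})$, where $A=0$ unless the consumption rule jumps there. At almost every state it is $B\eps^3+o(\eps^3)$. Both coefficients are given by explicit formulas.

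\vspace{5mm}
\noindent{\bf Key words:} Merton problem, Equilibrium policies, Non-exponential discounting, Non-concave utility, Value of commitment

\begin{flushleft}
{\bf JEL classification:} G11, C73\\
{\bf Mathematics Subject Classification (2020):} 91G10, 93E20, 35K55
\end{flushleft}

\section{Introduction}

The subject of this paper is an investor in Merton's market whose discount rate is not constant. A plan that she finds optimal today will in general be abandoned by her tomorrow. If she cannot commit, she looks for an equilibrium policy: given that she will follow it later, leaving it during a short time $\eps$ brings no gain of order $\eps$. We ask when the value function method produces such a policy, and how much a deviation can really bring.

\head{Existing Research}
Equilibrium policies in continuous time were defined by Ekeland and Lazrak \cite{EL}, and brought to the Merton problem by Ekeland and Pirvu \cite{EP0}. The main theorem of \cite{EP} says that a concave $C^{1,2}$ solution of the integral equation \eqref{IE} below gives an equilibrium. It assumes that the solution exists, that a family of auxiliary PDEs has classical solutions, and that martingale and integrability conditions hold for the policy and for the deviations. In the presence of consumption, existence is obtained there and in \cite{EMP} for CRRA utilities. General verification theorems are in \cite{BKM,Y}.

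The closest work is by Mbodji \cite{M}, who builds on \cite{MP}. He takes the logarithm of marginal utility as the state, and reduces the problem to a fixed point for a utility-weighted discount rate. His utility is $C^2$, with relative risk aversion bounded above and away from zero, and his fixed point is unique among rates with a bounded derivative. His discount function may depend on both dates.

L\"u, Ma and Wang \cite{LMW1} prove global well-posedness of general equilibrium HJB equations with smooth bounded data, compact controls, uniform ellipticity and a Lipschitz minimizer. They bound the gain from any deviation by $C\eps^2$. In \cite{LMW2} they allow some degeneracy, still with bounded data and compact controls. These assumptions exclude the Merton problem. Huang and Zhou \cite{HZ} and He and Jiang \cite{HJ} showed that an equilibrium may admit profitable deviations of higher order.

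\head{Our Contributions}
We keep the market and the discount functions of \cite{EP}, and improve its main theorem in three ways.

First, existence is no longer assumed but decided. A value function exists on $(0,T)$ exactly when $T\le T^*$, with $T^*$ given by \eqref{Tstar}. This is also the condition for the problem with commitment to have finite value. The value function is unique, with no condition at zero or infinite wealth. The utilities need not be concave or continuous (Section \ref{ut}).

Second, the technical assumptions of \cite{EP} and its restrictions on deviations are removed.

Third, the conclusion is sharpened from a first order inequality to an expansion of the largest gain over all deviations. The gain is always $O(\eps^{5/2})$, and is $B\eps^3+o(\eps^3)$ at almost every state. For a strictly concave $C^2$ utility of consumption with the Inada conditions, $B$ vanishes identically only if discounting is exponential. We know of no earlier formula of this kind. Our uniqueness statement concerns value functions; we do not classify equilibria that have none.

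The change of variable and the weighted rate are taken from \cite{M,MP}. In our generality the estimates of \cite{M} on the rate are not available. We work instead with the marginal utilities of all future dates, which solve a parabolic system whose nonlinearity is globally Lipschitz in $L^1$. The same cancellation is used for conditional McKean--Vlasov equations by Bossy, Jabir and Talay \cite{BJT}. Deviations are handled by the martingale method of \cite{CH,KLS}; for its use with non-concave utility see \cite{Re}.

\head{Organization of the paper}
Section 2 sets up the model. Section 3 states the main theorem and the lemmas behind it, first for the value function and then for deviations. Section 4 specializes to CRRA preferences. All proofs are in the Appendix.

\section{The problem formulation}

\subsection{The model description}
There is a savings account with rate $r>0$, and a stock with $dS=S[(r+\mu)\,dt+\sigma\,dW]$, where $\mu,\sigma>0$. The filtration is the completed filtration of the Brownian motion $W$. The horizon $T$ is finite. We write
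$$\theta\triangleq\mu/\sigma,\qquad a\triangleq\theta^2/2,\qquad \cO\triangleq(0,T)\times(0,\infty).$$

\subsection{Investment-consumption policies and wealth processes}
Let $\pi$ be the amount held in the stock and $c\ge0$ the amount consumed per unit of time. Starting from $(t,x)\in\cO$, wealth obeys
$$dX(s)=[rX(s)+\mu\pi(s)-c(s)]\,ds+\sigma\pi(s)\,dW(s),\qquad X(t)=x.$$

\begin{definition}
A progressively measurable pair $(\pi,c)$ is admissible on $[t,t']$ if, almost surely, $\int_t^{t'}(\pi^2+c)\,ds<\infty$ and $X>0$ on $[t,t']\setminus\{T\}$.
\end{definition}

Put $H(s)\triangleq\exp\{-(r+a)(s-t)-\theta(W(s)-W(t))\}$. Then
\begin{equation}\label{loc}
H(s)X(s)+\int_t^sHc\,dq=x+\int_t^sH(\sigma\pi-\theta X)\,dW
\end{equation}
is a nonnegative local martingale, so that
\begin{equation}\label{budget}
\E\Big[\int_t^{t'}Hc\,ds+H(t')X(t')\Big]\le x.
\end{equation}
Conversely, let $c\ge0$ and $X(t')>0$ be adapted to the increments of $W$ after $t$ and give equality in \eqref{budget}. By martingale representation they are financed by an admissible policy.

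\subsection{Utility Function}\label{ut}
Throughout, the utility of consumption $U$ and the utility of final wealth $\hat U$ map $[0,\infty)$ to $[-\infty,\infty)$. They are nondecreasing, right-continuous, finite on $(0,\infty)$, and $o(c)$ as $c\to\infty$. At least one of them is not eventually constant. This covers the utilities of \cite{EP}, including its two polar cases $U=0$ and $\hat U=0$.

For $y>0$ let $U^*(y)\triangleq\max_{c\ge0}[U(c)-cy]$, and let $I(y)$ be the smallest maximizer. In the setting of \cite{EP}, $I$ is the inverse of $U'$. Define $\hat U^*$ and $\hat I$ in the same way. From $U(I(y))-yI(y)\ge U(c)-yc$ one sees that $I$ and $\hat I$ are nonincreasing, right-continuous and vanish at infinity, and that $I(0+)+\hat I(0+)=\infty$. Moreover $-I$ is the right derivative of $U^*$. Hence
\begin{equation}\label{dU}
U(I(y))=U^*(y)+yI(y),\qquad d\,U(I(y))=y\,dI(y),
\end{equation}
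and likewise for $\hat U$. The concave envelope of $\hat U$ is $\hat U^{**}(x)=\inf_{y>0}[\hat U^*(y)+xy]$. The \emph{critical horizon} $T^*\in[0,\infty]$ is defined by
\begin{equation}\label{Tstar}
\frac1{2\theta^2T^*}\triangleq\limsup_{y\downarrow0}\frac{\log(I(y)+\hat I(y))}{(\log y)^2}.
\end{equation}

\subsection{Discount Function}
The discount function $h$ is positive and $C^1$ on $[0,T]$, with $h(0)=1$. We set $L\triangleq\max|h'/h|$.

\subsection{The objective}
At $(t,x)$ the investor ranks policies by
$$J(t,x,\pi,c)\triangleq\E\Big[\int_t^Th(s-t)U(c(s))\,ds+h(T-t)\hat U(X(T))\Big].$$
An expectation whose negative part is infinite is read as $-\infty$. With commitment she would maximize $J$. Without it she controls only a short interval, and takes the later decisions as given.

\section{The Main Result}

\subsection{The equilibrium policies and the value function}
To a function $v\in C^{1,2}(\cO)$ with $v_x>0>v_{xx}$ we attach the feedback $F=(F_1,F_2)$ and its wealth equation:
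\begin{gather}
F_1\triangleq-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad F_2\triangleq I(v_x),\label{F}\\
d\bar X=[r\bar X+\mu F_1(s,\bar X)-F_2(s,\bar X)]\,ds+\sigma F_1(s,\bar X)\,dW,\qquad\bar X(t)=x.\label{SDE}
\end{gather}

\begin{definition}\label{vf}
Such a $v$ is a value function if the following hold.
\begin{itemize}
\item[(a)] $v(t,x)\to\hat U^{**}(x)$ as $t\uparrow T$, for each $x>0$.
\item[(b)] For each $(t,x)\in\cO$, equation \eqref{SDE} has a weak solution $\bar X^{t,x}$ on $[t,T]$, positive on $[t,T)$, and
\begin{equation}\label{IE}
v(t,x)=\E\Big[\int_t^Th(s-t)U(F_2(s,\bar X^{t,x}(s)))\,ds+h(T-t)\hat U(\bar X^{t,x}(T))\Big],
\end{equation}
with absolute convergence.
\end{itemize}
\end{definition}

This is the integral equation of \cite{EP}. For concave $\hat U$, condition (a) only says that $v$ reaches its terminal value $\hat U$ continuously. Let $w(t,x)$ be the right side of \eqref{IE} with $h$ replaced by $-h'$. The utility-weighted discount rate of \cite{M} is
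$$R\triangleq w_x/v_x.$$

Suppose that the investor at $(t,x)$ deviates until $t+\eps<T$. As in \cite[Appendix F]{EP}, the map $F$ is afterwards applied to the wealth $x'$ actually reached. This continuation is worth to her
$$v^\eps(x')\triangleq\E\Big[\int_{t+\eps}^Th(s-t)U(F_2(s,\bar X^{t+\eps,x'}(s)))\,ds+h(T-t)\hat U(\bar X^{t+\eps,x'}(T))\Big].$$

\begin{definition}
The gain from deviating is
$$\Delta(t,x,\eps)\triangleq\sup\ \E\Big[\int_t^{t+\eps}h(s-t)U(c(s))\,ds+v^\eps(X(t+\eps))\Big]-v(t,x),$$
where the supremum is over all policies admissible on $[t,t+\eps]$. We call $F$ an equilibrium policy if $\Delta(t,x,\eps)=o(\eps)$ as $\eps\downarrow0$ for every $(t,x)\in\cO$.
\end{definition}

This is stronger than the requirement of \cite{EP}, where the deviation is fixed before $\eps$ tends to $0$.

\begin{theorem}\label{main}
Under the assumptions of Section 2, the following are equivalent:
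\begin{itemize}
\item a value function exists;
\item $T\le T^*$;
\item $\sup_{\pi,c}J(t,x,\pi,c)<\infty$ for every $(t,x)\in\cO$.
\end{itemize}
When they hold, we have the following, with $y=v_x(t,x)$.
\begin{itemize}
\item[(i)] The value function is unique. Equation \eqref{SDE} has a strong solution and is unique in law. The rate $R$ is well defined and continuous, and $|R|\le L$.
\item[(ii)] $F$ is an equilibrium policy. More precisely, at every $(t,x)\in\cO$,
\begin{equation}\label{A}
\Delta(t,x,\eps)=A\,\eps^{5/2}+o(\eps^{5/2}),\qquad
A=\frac{y\,[I(y-)-I(y)]}{5\theta\sqrt{2\pi}}\,\big(R+h'(0)\big)^2 .
\end{equation}
\item[(iii)] Suppose that $I$ has a finite derivative at $y$, which for each $t$ is the case for almost every $x$. Then $R_x(t,x)$ exists and
\begin{equation}\label{B}
\Delta(t,x,\eps)=B\,\eps^3+o(\eps^3),\qquad
B=\frac{y^2}6\Big[\,|I'(y)|\big(R+h'(0)\big)^2+\frac{(\sigma F_1R_x)^2}{|v_{xx}|}\Big].
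\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix A. The first term of $B$ measures the gap between $R$ and the short-run discount rate $-h'(0)$. The second measures the volatility of $R$ along the equilibrium path.

\begin{remark}
If $I+\hat I$ grows at most like a power of $1/y$, then $T^*=\infty$. This includes the utilities of \cite{M}. If $U=\hat U$ is concave and $U'(c)=e^{-\sqrt{k\log c}}$ for large $c$, then $T^*=k/(2\theta^2)$. So the Inada conditions alone do not guarantee existence. When $T<T^*$, the date $t=0$ is covered by extending $h$ and using a slightly longer horizon.
\end{remark}

\begin{remark}
Uniqueness fails without condition (a). Let $\hat U$ be strictly concave with the Inada conditions, let $T\le T^*$, and for $k>1$ put $\hat U_k(x)=\hat U(k^{\lfloor\log_kx\rfloor})$. Its maximizer satisfies $\hat I_k\le k\hat I$, so the pair $(U,\hat U_k)$ has a value function. By Appendix D the final wealth is a value of $\hat I_k$, where $\hat U_k=\hat U$. This function therefore satisfies (b) for $(U,\hat U)$, but its terminal limit is piecewise linear.
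\end{remark}

\subsection{The construction of the value function}
Let $\Lambda$ be Lebesgue measure on $(0,T)$ plus a unit mass at $T$. In the variable $z=\log y$ set
$$i_s(z)\triangleq I(e^z),\quad u_s\triangleq U(i_s)\quad(s<T),\qquad i_T(z)\triangleq\hat I(e^z),\quad u_T\triangleq\hat U(i_T).$$
By \eqref{dU}, $\nu_s\triangleq-du_s=-e^z\,di_s$ is a nonnegative measure. For $s<T$ we also write $i,u,\nu$. Let $\varphi_\tau$ be the centered Gaussian density with variance $\theta^2\tau$.

A \emph{rate} is a Borel function $\rho:(0,T)\times\R\to[-L,L]$. Given a rate, put $b\triangleq\rho-r-a$ and
\begin{equation}\label{Z}
dZ(s)=b(s,Z(s))\,ds-\theta\,dW(s),\quad Z(t)=z,\qquad f(t,s,z)\triangleq\E\,u_s(Z(s)).
\end{equation}

\begin{lemma}\label{lin}
Let $T\le T^*$ and $0<t<s\le T$. For any rate, $f$ is finite, and $m\triangleq-f_z$ exists, is continuous in $(t,z)$ and solves
\begin{equation}\label{duh}
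m(t,s,\cdot)=\varphi_{s-t}*\nu_s+\int_t^s\varphi'_{q-t}*\big(b(q,\cdot)\,m(q,s,\cdot)\big)\,dq .
\end{equation}
Moreover $m\ge0$, and $m(t,s,\cdot)>0$ if $\nu_s\ne0$.
\end{lemma}

The proof is in Appendix B. Since $\nu$ and $\nu_T$ are not both zero, the first of the functions
$$M(t,z)\triangleq\int_{(t,T]}h(s-t)\,m(t,s,z)\,\Lambda(ds),\qquad N(t,z)\triangleq-\int_{(t,T]}h'(s-t)\,m(t,s,z)\,\Lambda(ds)$$
is positive. We call a rate \emph{consistent} if $N=\rho M$ almost everywhere.

\begin{lemma}\label{fix}
If $T\le T^*$, there is a continuous consistent rate, and every consistent rate equals it almost everywhere.
\end{lemma}

The proof is in Appendix C. For this rate define
\begin{equation}\label{VX}
\cV(t,z)\triangleq\int_{(t,T]}h(s-t)f(t,s,z)\,\Lambda(ds),\qquad\cX(t,z)\triangleq\int_z^\infty e^{-\xi}M(t,\xi)\,d\xi .
\end{equation}

\begin{lemma}\label{con}
Let $T\le T^*$. Then $\cX(t,\cdot)$ is a $C^1$ diffeomorphism of $\R$ onto $(0,\infty)$, and $v(t,\cX(t,z))\triangleq\cV(t,z)$ defines a value function. At $x=\cX(t,z)$,
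\begin{equation}\label{dict}
v_x=e^z,\qquad v_{xx}=-e^{2z}/M,\qquad R=\rho,\qquad\sigma F_1=-\theta\cX_z .
\end{equation}
The process $\cX(s,Z(s))$ solves \eqref{SDE}, it gives equality in \eqref{budget}, and
\begin{equation}\label{HJB}
v_t+rxv_x-a\frac{v_x^2}{v_{xx}}+U^*(v_x)=w .
\end{equation}
\end{lemma}

The proof is in Appendix D. The next two lemmas, proved in Appendices E and F, give the converse statements.

\begin{lemma}\label{uni}
If a value function exists, then $T\le T^*$ and it is the function of Lemma \ref{con}.
\end{lemma}

\begin{lemma}\label{finite}
$\sup_{\pi,c}J<\infty$ on $\cO$ if and only if $T\le T^*$.
\end{lemma}

\subsection{The gain from a deviation}
In this subsection $T\le T^*$ and $\rho$ is the continuous consistent rate. Fix $t$ and $x=\cX(t,z)$, and let $t'=t+\eps$. Define $\rho_\eps$ by
\begin{equation}\label{rhoe}
\int_{(t',T]}h(s-t)\,m(t',s,\xi)\,\Lambda(ds)=e^{-\eps\rho_\eps(\xi)}M(t',\xi).
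\end{equation}
Then $|\rho_\eps|\le L$. For a real number $\eta$, which parametrizes the Lagrange multiplier, set
\begin{gather*}
\beta(s)\triangleq z+\eta+\log H(s)=Z(s)+\eta-\int_t^s\rho(q,Z(q))\,dq,\qquad\alpha(s)\triangleq\beta(s)-\log h(s-t),\\
D(\alpha,\xi)\triangleq U^*(e^\alpha)-u(\xi)+e^\alpha i(\xi)=\int_{(\alpha\wedge\xi,\,\alpha\vee\xi]}|1-e^{\alpha-\zeta}|\,\nu(d\zeta).
\end{gather*}

\begin{lemma}\label{dual}
$\Delta(t,x,\eps)=\min_{|\eta|\le2L\eps}[\cG_1(\eta)+\cG_2(\eta)]$, where
\begin{align*}
\cG_1(\eta)&\triangleq\E\int_t^{t'}h(s-t)D(\alpha(s),Z(s))\,ds,\\
\cG_2(\eta)&\triangleq\E\max_{|\ell|\le4L\eps}\int_{Z(t')-\ell}^{Z(t')}\big(e^{-\eps\rho_\eps(\xi)}-e^{\beta(t')-\xi}\big)M(t',\xi)\,d\xi .
\end{align*}
\end{lemma}

The proof is in Appendix G. To expand this formula we need some regularity of the rates, which is established in Appendix H.

\begin{lemma}\label{reg}
(a) $\rho_\eps(z)\to\rho(t,z)$ as $\eps\downarrow0$. The functions $\rho_\eps$ and $\rho(s,\cdot)$, $s\in[t,t']$, are $\frac34$-H\"older on $[z-1,z+1]$, uniformly for small $\eps$.

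(b) If $u'(z)$ exists and is finite, then $\rho_z(t,z)$ exists. As $\eps\downarrow0$ and $\xi\to z$, uniformly in $s\in[t,t']$,
$$\frac{\rho(s,\xi)-\rho(s,z)}{\xi-z}\to\rho_z(t,z),\qquad\frac{\rho_\eps(\xi)-\rho_\eps(z)}{\xi-z}\to\rho_z(t,z).$$
\end{lemma}

\begin{lemma}\label{exp}
Let $\gamma\triangleq\rho(t,z)+h'(0)$. Then
$$\Delta(t,x,\eps)=\frac{\gamma^2\nu(\{z\})}{5\theta\sqrt{2\pi}}\,\eps^{5/2}+o(\eps^{5/2}).$$
If $u'(z)$ exists and is finite, then
$$\Delta(t,x,\eps)=\tfrac16\big[\gamma^2|u'(z)|+\theta^2M(t,z)\rho_z(t,z)^2\big]\eps^3+o(\eps^3).$$
\end{lemma}

The proof is in Appendix I. The last result, proved in Appendix J, shows that the exponent $3$ cannot be raised.

\begin{theorem}\label{sharp}
Let $T\le T^*$. Suppose that $I$ has a finite nonzero derivative on a dense subset of $(0,\infty)$, as happens when $U$ is $C^2$, strictly concave and satisfies the Inada conditions. If $h$ is exponential on $[0,T]$, then $\Delta\equiv0$. For every other $h$, we have $B>0$ at some point of $\cO$.
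\end{theorem}

\section{CRRA Preferences}
Let $U(x)=\hat U(x)=x^p/p$ with $p<1$, $p\neq0$. Here $T^*=\infty$. If $v$ is a value function, so is $k^{-p}v(t,kx)$ for every $k>0$. Uniqueness then forces $v=\lambda(t)x^p/p$, which is the form postulated in \cite{EP}. The rate $R$ depends on time only, and \eqref{HJB} and \eqref{B} give
$$R(t)=\frac{\lambda'(t)}{\lambda(t)}+p\Big(r+\frac a{1-p}\Big)+(1-p)\lambda(t)^{\frac1{p-1}},\qquad
B=\frac{F_2(t,x)^p}{6(1-p)}\big(R(t)+h'(0)\big)^2 .$$
For $U=\hat U=\log$, substitution in \eqref{IE} gives $v_x=\lambda(t)/x$ with $\lambda(t)=\int_0^{T-t}h(s)\,ds+h(T-t)$. The coefficient then depends neither on wealth nor on the market:
$$\lim_{\eps\downarrow0}\frac{\Delta(t,x,\eps)}{\eps^3}=\frac16\left(\frac{1-h(T-t)-h'(T-t)}{\int_0^{T-t}h(s)\,ds+h(T-t)}+h'(0)\right)^2 .$$

\section{Appendix}

We use four classical facts. In the first three, $b$ is bounded and Borel.
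\begin{itemize}
\item[(T1)] The equation for $Z$ in \eqref{Z} has a pathwise unique strong solution \cite{V}. Hence solutions are ordered like their starting points. By Girsanov's theorem the law of $Z(s)$, $s>t$, is equivalent to Lebesgue measure.
\item[(T2)] If $g$ is continuous on an open set and the distribution $g_t+ag_{zz}$ is locally bounded, then $g\in W^{1,2}_{k,\rm loc}$ for all finite $k$ \cite[Ch.~IV]{LSU}. It\^o's formula then holds for $g(s,Z(s))$ while $(s,Z(s))$ stays in that set \cite[\S2.10]{K}.
\item[(T3)] If a continuous nonnegative weak solution of $m_t+(am_z+bm)_z=0$ on $(t_0,t_1)\times\R$ vanishes at $(t,z)$, it vanishes on $(t,t_1)\times\R$. This follows from the Harnack inequality of \cite{AS}.
\item[(T4)] Consider an SDE on $\cO$ with locally bounded Borel drift and continuous positive diffusion coefficient, such as \eqref{SDE}. Solutions are unique in law until they leave any given compact set. If from every point some solution stays in $(0,\infty)$ before $T$, these solutions form a measurable strong Markov family, and their laws at later times $s<T$ have full support \cite[Ch.~6, 7, 10]{SV}.
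\end{itemize}

We also need a Gaussian weight. Assume $T\le T^*$. Fix $\delta\in(0,T)$ below all the dates considered, and $\kappa>1$ with $\kappa(T-\delta)<T$. Put
$$\bar\varphi_\tau\triangleq\varphi_{\kappa\tau},\qquad Q(t,z)\triangleq(t-\delta)^{-1/2}\exp\frac{z^2}{2\kappa\theta^2(t-\delta)}.$$
The space variable is often omitted, and $C$ denotes constants that may change from line to line. For $\delta<t<s\le T$ and $k=0,1,2$,
\begin{gather}
|\varphi_\tau^{(k)}|\le C\tau^{-k/2}\bar\varphi_\tau,\qquad\bar\varphi_{s-t}*Q(s)=Q(t),\label{g1}\\
|u_s|+(1+e^z)i_s\le CQ(T)\le CQ(s),\qquad\bar\varphi_{s-t}*\nu_s\le C(s-t)^{-1/2}Q(t).\label{g2}
\end{gather}
Line \eqref{g1} is a direct computation. For \eqref{g2}, take $S$ with $\kappa(T-\delta)<S<T$. For $z\le0$, \eqref{dU} and \eqref{Tstar} give $|u_s(z)-u_s(0)|\le i_s(z)\le Ce^{z^2/(2\theta^2S)}$. For $z\ge0$ we have $|u_s(z)-u_s(0)|\le e^zi_s(0)$. This proves the first bound, and also $\int Q(T,\xi)^{-1}\nu_s(d\xi)<\infty$. The second bound now follows from
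$$\frac{\xi^2}{T-\delta}\le\frac{\xi^2}{s-\delta}\le\frac{z^2}{t-\delta}+\frac{(z-\xi)^2}{s-t}.$$

Finally, for each $K>0$ the random variable
$$\Xi\triangleq\sup_{t\le s\le T}Q\big(s,K+\theta|W(s)-W(t)|\big)$$
has a finite moment of some order larger than $1$. Indeed, since $\kappa>1$, the process is at most a constant times the martingale $(s-\delta)^{-1/2}\exp\frac{(W(s)-W(t))^2}{2(s-\delta)}$. This martingale has moments of every order below $(T-\delta)/(T-t)$, and Doob's inequality applies. For large $K$, $\Xi$ bounds $Q(s,\xi)$ whenever $\xi$ is within a given distance of $Z(s)$ or of $\log H(s)$.

\head{A\quad Proof of Theorem \ref{main}}
The equivalences and (i) follow from Lemmas \ref{con}, \ref{uni}, \ref{finite} and (T4). Parts (ii) and (iii) are Lemma \ref{exp}, rewritten by means of \eqref{dict}, $\nu(\{z\})=y[I(y-)-I(y)]$ and $u'(z)=y^2I'(y)$. The hypothesis of (iii) holds for almost every $x$ because $I$ is monotone and $v_x(t,\cdot)$ is a $C^1$ diffeomorphism.
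\fin

\head{B\quad Proof of Lemma \ref{lin}}
Let $m_0=\varphi_{s-t}*\nu_s$, and let $m_{k+1}$ be the integral in \eqref{duh} with $m_k$ in place of $m$. By \eqref{g1} and induction,
$$|m_k|\le\frac{C^{k+1}(s-t)^{k/2}}{\Gamma(1+k/2)}\,\bar\varphi_{s-t}*\nu_s .$$
So $m\triangleq\sum m_k$ is a Borel solution of \eqref{duh}, and
\begin{equation}\label{mb}
|m(t,s,\cdot)|\le C\,\bar\varphi_{s-t}*\nu_s\le C(s-t)^{-1/2}Q(t).
\end{equation}
It is continuous in $(t,z)$: the part $q<t+\tau$ of the integral is $O(\sqrt\tau)$ locally uniformly, and dominated convergence applies to the rest.

Define $\tilde f(t,s,\cdot)=\varphi_{s-t}*u_s-\int_t^s\varphi_{q-t}*(bm)(q,s,\cdot)\,dq$. Then $\tilde f_z=-m$, and
\begin{equation}\label{fb}
\tilde f_t+a\tilde f_{zz}+b\tilde f_z=0,\qquad|\tilde f|\le CQ(t),\qquad|\tilde f-\varphi_{s-t}*u_s|\le C\sqrt{s-t}\,Q(t),
\end{equation}
the equation holding in distributions. By (T2), $\tilde f(q,s,Z(q))$ is a local martingale for $q\in[t,s)$, and it is bounded by $C\Xi$. By (T1), $Z(s)$ is almost surely a continuity point of $u_s$, so the limit as $q\uparrow s$ is $u_s(Z(s))$. Hence $\tilde f=f$.

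Since $u_s$ is nonincreasing, (T1) gives $m\ge0$. Differentiating \eqref{fb} shows that $m$ is a weak solution of the equation in (T3). If $m(t,s,z)=0$, then $f(q,s,\cdot)$ is constant for each $q\in(t,s)$. Letting $q\uparrow s$ gives $\nu_s=0$.
\fin

\head{C\quad Proof of Lemma \ref{fix}}
For $n\in L^1((t,T],\Lambda)$, with norm $|n|_1$, put
$$M_t[n]=\int h(s-t)|n(s)|\,\Lambda(ds),\qquad N_t[n]=-\int h'(s-t)|n(s)|\,\Lambda(ds),\qquad\rho_t[n]=\frac{N_t[n]}{M_t[n]},$$
and $\rho_t[0]=0$. Then $|\rho_t[n]|\le L$, and
$$(\rho_t[n]-\rho_t[\tilde n])M_t[n]=N_t[n]-N_t[\tilde n]-\rho_t[\tilde n]\,(M_t[n]-M_t[\tilde n]).$$
Since $M_t[n]\ge(\min h)|n|_1$, it follows that
\begin{equation}\label{lip}
\big|\rho_t[n]\,n-\rho_t[\tilde n]\,\tilde n\big|_1\le C|n-\tilde n|_1 ,
\end{equation}
with $C$ depending only on $h$. No lower bound on $n$ is needed.

For a Borel function $m(t,s,z)$ on $\{\delta<t<s\le T\}\times\R$ set
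$$\|m\|_t\triangleq\sup_{t\le q<T,\ z\in\R}\frac{|m(q,\cdot,z)|_1}{Q(q,z)}.$$
Let $\mathcal B$ be the Banach space defined by the norm $\sup_t\|m\|_t$, functions at distance zero being identified. Let $\mathcal Tm$ be the right side of \eqref{duh} with $b(q,\xi)=\rho_q[m(q,\cdot,\xi)]-r-a$. By Tonelli's theorem, \eqref{g1}, \eqref{g2} and \eqref{lip}, $\mathcal T$ maps $\mathcal B$ into itself and
$$\|\mathcal Tm-\mathcal T\tilde m\|_t\le C\int_t^T(q-t)^{-1/2}\|m-\tilde m\|_q\,dq .$$
The Lipschitz constant of $\mathcal T^k$ is thus at most $C^k/\Gamma(1+k/2)$, so $\mathcal T$ has exactly one fixed point $m$. The same estimate shows that, for a given rate, the linear equation \eqref{duh} has only one solution in $\mathcal B$.

Put $\rho(t,z)=\rho_t[m(t,\cdot,z)]$. By the last remark, $m$ is the nonnegative function that Lemma \ref{lin} attaches to $\rho$. So $\rho=N/M$, and this is continuous by Lemma \ref{lin} and \eqref{mb}. Conversely, the function $m$ of any consistent rate lies in $\mathcal B$ by \eqref{mb}, and is fixed by $\mathcal T$. This proves existence and uniqueness on $(\delta,T)$. By uniqueness the rates obtained for different $\delta$ agree, and we let $\delta\downarrow0$.
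\fin

\head{D\quad Proof of Lemma \ref{con}}
1. \emph{Bounds on $\cX$.} From \eqref{mb}, $\nu_s=-e^zdi_s$ and $i_s(\infty)=0$ we get
\begin{equation}\label{Xb}
\cX(t,z)\le C\int_{(t,T]}\int_\R\bar\varphi_{s-t}(\xi)e^{-\xi}i_s(z-\xi)\,d\xi\,\Lambda(ds)\le Ce^{-z}Q(t,z).
\end{equation}
Let $t\ge t_0>\delta$ and $z\ge2$. The part $\xi\le z/2$ of the integral is at most $C(i+i_T)(z/2)$. For $\xi>z/2$ the integrand is at most $C\bar\varphi_{T-t_0}(\xi)Q(T,\xi)$, which is integrable. Therefore
\begin{equation}\label{tail}
\cX(t,z)\to0\quad\text{as }z\to\infty,\text{ uniformly in }t\in[t_0,T).
\end{equation}

2. \emph{The equation for $\cX$.} Let $\cW$ be defined like $\cV$, with $-h'$ in place of $h$. Both are continuous, $\cV_z=-M$ and $\cW_z=-\rho M$. By \eqref{fb}, the operator $\partial_t+a\partial_{zz}+b\partial_z$ sends $1_{\{t<s\}}f(t,s,z)$ to $-u_s(z)$ times the Dirac mass at $t=s$. Multiplying by $h(s-t)$ and integrating in $s$ gives, in distributions,
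\begin{equation}\label{Veq}
\cV_t+a\cV_{zz}+b\cV_z+u=\cW .
\end{equation}
We claim that
\begin{equation}\label{Xeq}
\cX_t+a\cX_{zz}+(b+2a)\cX_z-r\cX+i=0 .
\end{equation}
As $\cX_z=-e^{-z}M$, the $z$-derivative of the left side is
$$-e^{-z}\big[M_t+aM_{zz}+(bM)_z+\nu-\rho M\big],$$
which vanishes by \eqref{Veq}. So the left side of \eqref{Xeq} takes the same value on all $z$-translates of a test function. When the translate moves to $+\infty$, each term tends to zero, by \eqref{tail}, $i(\infty)=0$ and $\int_z^\infty|\cX_z|=\cX$. This proves the claim.

3. \emph{The terminal limit.} Let $z$ be a continuity point of $i_T$. By \eqref{fb}, $\cV(t,z)\to u_T(z)$ as $t\uparrow T$. Hence $M(t,\xi)d\xi\to\nu_T$ vaguely, and \eqref{tail} gives $\cX(t,z)\to i_T(z)$. By monotonicity in $z$ and (T1), $\bar X(s)\triangleq\cX(s,Z(s))$ tends almost surely to $\bar X(T)\triangleq i_T(Z(T))$.

4. \emph{The wealth process.} By (T2) and \eqref{Xeq}, $\bar X$ is the wealth generated by $\pi=-(\theta/\sigma)\cX_z(s,Z)$ and $c=i(Z)$. Since $H\le Ce^Z$, the local martingale \eqref{loc} is bounded by $C\Xi$, thanks to \eqref{g2} and \eqref{Xb}. It is therefore uniformly integrable, and \eqref{budget} is an equality. Its quadratic variation is finite at $T$, so the policy is admissible on $[t,T]$. In particular
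$$\cX(t,z)=\E\int_{(t,T]}H(s)\,i_s(Z(s))\,\Lambda(ds).$$
By Fatou's lemma and $I(0+)+\hat I(0+)=\infty$, this tends to infinity as $z\to-\infty$. Thus $\cX(t,\cdot)$ is a decreasing diffeomorphism onto $(0,\infty)$, and its inverse is jointly continuous.

Differentiating $v(t,\cX)=\cV$ in $z$ gives the formulas for $v_x$, $v_{xx}$ and $F_1$ in \eqref{dict}. So $\bar X$ solves \eqref{SDE}, and \eqref{VX} becomes \eqref{IE}. Likewise $w(t,\cX)=\cW$, whence $R=\rho$.

5. \emph{Regularity in time and condition (a).} Let $G=\cV-e^z\cX$. Then $G_z=-e^z\cX$, and \eqref{Veq}, \eqref{Xeq} give
$$G_t=\cW-aM-re^z\cX-U^*(e^z),$$
which is continuous. We have $v(t,x)=\min_z[G(t,z)+e^zx]$, with a unique minimizer $z(t,x)$ that is continuous. By the envelope theorem $v_t=G_t$. So $v\in C^{1,2}(\cO)$ and \eqref{HJB} holds.

By step 3 and monotonicity, $G(t,z)\to\hat U^*(e^z)$ locally uniformly as $t\uparrow T$. Hence $\limsup v(t,x)\le\hat U^{**}(x)$. By \eqref{tail}, $z(t,x)$ stays bounded above. Along a sequence where it has a finite limit, $\lim v(t,x)\ge\hat U^{**}(x)$ by the local uniform convergence. Along a sequence where it tends to $-\infty$, the monotonicity of $G$ gives $\liminf v(t,x)\ge\hat U^*(0+)\ge\hat U^{**}(x)$. This proves (a).
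\fin

\head{E\quad Proof of Lemma \ref{uni}}
Let $v$ be any value function. Let $g$ be the left side of \eqref{HJB}, a continuous function on $\cO$.

1. \emph{A bound on $g_x$.} Let $x<x'$. Run independent solutions of \eqref{SDE} from $x$ and $x'$ until they meet, and let them coincide afterwards. By (T4) this is a coupling with $\bar X^{t,x}\le\bar X^{t,x'}$. The functions $U(F_2(s,\cdot))$ and $\hat U$ are nondecreasing, and $|h'|\le Lh$. Hence
\begin{equation}\label{wl}
|w(t,x')-w(t,x)|\le L\,[v(t,x')-v(t,x)].
\end{equation}
Insert $h(q-s)=1+\int_s^qh'(q-\tau)\,d\tau$ in \eqref{IE}. The Markov property and Fubini's theorem give
$$v(s,\bar X(s))=\E\Big[\int_s^T\big(U(F_2)-w\big)(q,\bar X(q))\,dq+\hat U(\bar X(T))\,\Big|\,\mathcal F_s\Big].$$
Comparing with It\^o's formula, we find $g(s,\bar X(s))=w(s,\bar X(s))$ for almost all $(s,\omega)$. Both functions are continuous in $x$, and $\bar X(s)$ has full support. So $g(s,\cdot)=w(s,\cdot)$ for almost every $s$. By continuity, $g$ satisfies \eqref{wl} for every $t$.

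2. \emph{Change of variable.} The map $(t,x)\mapsto(t,\log v_x(t,x))$ is a homeomorphism of $\cO$ onto an open set $\mathcal D$. In this proof $(t,\cX(t,z))$ denotes its inverse. Define $\rho(t,z)=(g_x/v_x)(t,\cX(t,z))$ at the points of $\mathcal D$ where the derivative exists, and $\rho=0$ at all other points. By step 1 this is a rate.

The function $G(t,z)=\max_x[v(t,x)-e^zx]$ satisfies $G_t=v_t(t,\cX)$ and $G_z=-e^z\cX$ on $\mathcal D$. Also $\cX_z=v_x/v_{xx}$ is continuous. Therefore
$$G_t+re^z\cX-ae^z\cX_z+U^*(e^z)=g(t,\cX).$$
The right side has weak $z$-derivative $\rho e^z\cX_z$. Differentiating in distributions yields \eqref{Xeq} on $\mathcal D$.

3. \emph{The law of the equilibrium.} Start $Z$ from $(t,z)\in\mathcal D$. By (T2), $\cX(s,Z(s))$ solves \eqref{SDE} as long as $(s,Z(s))\in\mathcal D$. Fix $T_1<T$, and stop this process when it leaves $(1/n,n)$ or at $T_1$. By (T4) it has the law of $\bar X$ stopped in the same way. Since $\bar X$ is continuous and positive on $[t,T_1]$, the probability of stopping before $T_1$ tends to zero as $n\to\infty$. So $(s,Z(s))$ stays in $\mathcal D$ for all $s<T$.

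The time sections of $\mathcal D$ are intervals, and $t>0$ was arbitrary. By (T1), then, $\mathcal D=(0,T)\times\R$. In particular $\cX(t,\infty)=0$.

Let $\xi$ be a continuity point of $i_T$. Then $\hat U^*$ is differentiable at $e^\xi$, so $i_T(\xi)$ is the only maximizer of $\hat U^{**}(x)-e^\xi x$ on $[0,\infty)$. As $(s,\xi')\to(T,\xi)$, the concave functions $v(s,x)-e^{\xi'}x$ converge pointwise to this function on $(0,\infty)$, by condition (a). Hence their maximizers $\cX(s,\xi')$ converge to $i_T(\xi)$. It follows that $\cX(s,Z(s))\to i_T(Z(T))$ almost surely, and
\begin{equation}\label{rep}
v(t,\cX(t,z))=\int_{(t,T]}h(s-t)\,\E\,u_s(Z(s))\,\Lambda(ds),
\end{equation}
with absolute convergence. The same holds for $w$, with $-h'$.

4. \emph{The horizon.} Fix $t$. By \eqref{rep}, $\E|u_s(Z(s))|<\infty$ for $s=T$ and for almost every $s\in(t,T)$. For such $s$ and for $\xi\le0$, \eqref{dU} gives
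$$\big(e^\xi i_s(\xi)-C\big)\,\P(Z(s)\le\xi)\le u_s(\xi)\,\P(Z(s)\le\xi)\le\E|u_s(Z(s))|.$$
Because $b$ is bounded, $\log\P(Z(s)\le\xi)\sim-\xi^2/(2\theta^2(s-t))$ as $\xi\to-\infty$. Thus $\limsup\xi^{-2}\log^+i_s(\xi)\le1/(2\theta^2(s-t))$. Letting $s-t$ approach $T$ gives $T\le T^*$.

5. \emph{Identification.} Lemma \ref{lin} now applies to $\rho$. Differentiating \eqref{rep} and its analogue for $w$ gives $e^z\cX_z=-M$ and $w_x\cX_z=-N$. Since $g=w$ for almost every $t$, the rate $\rho$ is consistent. By Lemma \ref{fix} it is almost everywhere the rate used in \eqref{VX}, and so has the same $f$ and $M$. As $\cX(t,\infty)=0$, both $\cX$ and $v(t,\cX)$ are given by \eqref{VX}.
\fin

\head{F\quad Proof of Lemma \ref{finite}}
Let $T\le T^*$. We have $hU(c)\le hU^*(H/h)+Hc$, and similarly for $\hat U$. By \eqref{dU} and \eqref{g2} the terms with $U^*$ and $\hat U^*$ are bounded by $C\Xi$. So \eqref{budget} gives $J\le C\E\,\Xi+x$.

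Let $T>T^*$, and choose $t>0$ and $S$ with $T^*<S<T-t$. There are $k>1$ and $y_n\downarrow0$ such that $c_n\triangleq\max(I(y_n),\hat I(y_n))$ satisfies $2\theta^2S\log c_n\ge k(\log y_n)^2$. For large $n$ choose $\eta_n$ so that the event $E_n=\{H(t+S)\le\eta_n\}$ has $\E[H(t+S)1_{E_n}]=1/c_n$. The Gaussian tail estimate gives $(\log\eta_n)^2\sim2\theta^2S\log c_n$, so $y_n/\eta_n\to\infty$. Also $\P(E_n)\ge1/(c_n\eta_n)$.

Consume at rate $1$ until $t+S$ and at rate $1+c_n1_{E_n}$ afterwards, and leave final wealth at least $1+c_n1_{E_n}$. This can be financed from $x=2(T+1)$. By \eqref{dU}, one of $U(c_n)$ and $\hat U(c_n)$ is at least $y_nc_n-C$. Hence $J\ge C^{-1}y_n/\eta_n-C\to\infty$.
\fin

\head{G\quad Proof of Lemma \ref{dual}}
For $\beta\in\R$ let $\psi_\beta(\xi)=v^\eps(\cX(t',\xi))-e^\beta\cX(t',\xi)$. By \eqref{rhoe},
$$\psi_\beta'(\xi)=\big(e^{\beta-\xi}-e^{-\eps\rho_\eps(\xi)}\big)M(t',\xi).$$
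So $\psi_\beta$ attains its maximum, and only within distance $L\eps$ of $\beta$. Let $\xi^*(\beta)$ be the largest maximizer. Since $\cX(t',\xi^*(\beta))$ maximizes $v^\eps(x')-e^\beta x'$, it is nonincreasing in $\beta$.

Let $|\eta|\le2L\eps$. Then $|\xi^*(\beta(t'))-Z(t')|\le4L\eps$, so that $\cG_2(\eta)=\E[\max\psi_{\beta(t')}-\psi_{\beta(t')}(Z(t'))]$. Write $\bar c=i(Z)$. Every admissible deviation satisfies
\begin{align*}
h(s-t)[U(c(s))-U(\bar c(s))]&\le h(s-t)D(\alpha(s),Z(s))+e^{z+\eta}H(s)[c(s)-\bar c(s)],\\
v^\eps(X(t'))-v^\eps(\bar X(t'))&\le\max\psi_{\beta(t')}-\psi_{\beta(t')}(Z(t'))+e^{z+\eta}H(t')[X(t')-\bar X(t')].
\end{align*}
All terms not involving the deviation are bounded by $C\Xi$. Integrate, add, and use \eqref{budget}, which is an equality for $(\bar c,\bar X)$. By the Markov property the payoff of $(\bar c,\bar X)$ is $v(t,x)$. We obtain $\Delta\le\cG_1(\eta)+\cG_2(\eta)$.

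Both inequalities become equalities for $c(s)=i(\alpha(s))$ and $X(t')=\cX(t',\xi^*(\beta(t')))>0$. Consider the cost of this plan, that is, the left side of \eqref{budget}. It is continuous in $\eta$ by dominated convergence, because monotone functions have countably many jumps and $\alpha(s)$, $\beta(t')$ have densities. For $\eta=2L\eps$ we have $\alpha\ge Z$ and $\xi^*\ge Z(t')$, so the cost is at most $x$. For $\eta=-2L\eps$ it is likewise at least $x$. At some intermediate $\eta$ it equals $x$. The plan is then admissible and gains exactly $\cG_1(\eta)+\cG_2(\eta)$.
\fin

\head{H\quad Proof of Lemma \ref{reg}}
(a) Fix $t_1\in(t,T)$. Treating the cases $|\xi-\xi'|\le\sqrt\tau$ and $|\xi-\xi'|>\sqrt\tau$ separately, we get from \eqref{g1}, for $k=0,1$,
$$|\varphi_\tau^{(k)}(\xi)-\varphi_\tau^{(k)}(\xi')|\le C\tau^{-k/2-3/8}|\xi-\xi'|^{3/4}\big(\bar\varphi_\tau(\xi)+\bar\varphi_\tau(\xi')\big).$$
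Insert this in \eqref{duh} and use \eqref{mb}. For $t\le q<s\le T$ and $\xi,\xi'\in[z-2,z+2]$,
\begin{equation}\label{hol}
|m(q,s,\xi)-m(q,s,\xi')|\le C(s-q)^{-7/8}|\xi-\xi'|^{3/4}.
\end{equation}
The right side is integrable in $s$, and $M$ is bounded below on $[t,t_1]\times[z-2,z+2]$. So $\rho=N/M$ is uniformly $\frac34$-H\"older in space on this set. Next,
\begin{equation}\label{Pe}
P_\eps\triangleq\frac{1-e^{-\eps\rho_\eps}}\eps=\frac1{M(t',\cdot)}\int_{(t',T]}\frac{h(s-t')-h(s-t)}\eps\,m(t',s,\cdot)\,\Lambda(ds).
\end{equation}
The difference quotient of $h$ tends uniformly to $-h'(s-t)$. Thus $P_\eps$ is uniformly H\"older, and $P_\eps(z)\to\rho(t,z)$. The map $P\mapsto-\eps^{-1}\log(1-\eps P)$, which turns $P_\eps$ into $\rho_\eps$, tends to the identity in $C^1$ on bounded sets. This proves (a).

(b) Let $|\xi-z|\le1$ and $t\le t'\le(t+t_1)/2$. We first show that
\begin{equation}\label{dq}
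|m(t',s,\xi)-m(t',s,z)|\le C(s-t')^{-1/2}|\xi-z|.
\end{equation}
Since $u'(z)$ is finite, $\nu([\xi-\ell,\xi+\ell])\le C(\ell+|\xi-z|)$ for $0<\ell\le1$. Integrating over the level sets of $\bar\varphi_\tau$, and using \eqref{g2} for the tails, we find
\begin{equation}\label{dens}
\bar\varphi_\tau*\nu(\xi)\le C\big(1+|\xi-z|/\sqrt\tau\big),\qquad0<\tau\le T-t .
\end{equation}
This gives \eqref{dq} for the first term of \eqref{duh}, with $\tau=s-t'$: use \eqref{g1} with $k=1$ if $|\xi-z|\le\sqrt\tau$, and with $k=0$ otherwise. For $s=T$ the bound on that term is immediate, as $\tau$ is bounded below.

For the second term of \eqref{duh} we claim that
$$\big|\varphi''_{q-t'}*(bm)(q,s,\cdot)(\xi)\big|\le C(q-t')^{-5/8}(s-q)^{-7/8}.$$
For $q>t_1$ this follows from \eqref{g1} and \eqref{mb}. For $q\le t_1$, subtract from $bm$ its value at $\xi$, which is allowed because $\int\varphi_\tau''=0$. Within distance $1$ of $\xi$, use \eqref{hol} and the H\"older bound on $\rho$. Farther away, use \eqref{mb} and the bound $|\varphi''_\tau|\le C\bar\varphi_\tau$ outside $[-1,1]$. This proves the claim, and its right side has integral $C(s-t')^{-1/2}$ over $q$. So \eqref{dq} holds. Arguing as in Appendix B, we also see that $m_z$ exists and is continuous in $(t',\xi)$ for $t'<s$.

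For each $s>t$, the quotient $[m(t',s,\xi)-m(t',s,z)]/(\xi-z)$ therefore tends to $m_z(t,s,z)$ as $(t',\xi)\to(t,z)$. By \eqref{dq} these quotients are uniformly integrable in $s$. We may thus pass to the limit in the difference quotients of $M$, of $N$ and of the integral in \eqref{Pe}. The quotients of $\rho$ and of $P_\eps$ have the same limit $(N_z-\rho M_z)/M$ at $(t,z)$, and hence so do those of $\rho_\eps$.
\fin

\head{I\quad Proof of Lemma \ref{exp}}
We treat the general case and the \emph{differentiable case}, where $u'(z)$ is finite, together. Put $k=5/2$ in the first and $k=3$ in the second. Always $|\eta|\le2L\eps$. Let
$$\Sigma=\sqrt\eps+\max_{t\le s\le t'}|W(s)-W(t)|,\qquad\Omega_\eps=\{\Sigma\le\eps^{1/4}\}.$$
The random variables in $\cG_1$ and $\cG_2$ are bounded by $C\Xi$, and $\P(\Omega_\eps^c)$ is smaller than any power of $\eps$. By H\"older's inequality, the event $\Omega_\eps^c$ can be neglected in all expectations below.

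1. \emph{The term $\cG_1$.} Let $s=t+\tau$. The variable $\alpha(s)$ is Gaussian, with variance $\theta^2\tau$ and mean $z+O(\eps)$. For deterministic $\ell$, Fubini's theorem gives
\begin{equation}\label{ED}
\E D(\alpha(s),\alpha(s)+\ell)=\int_0^\ell(1-e^{-\zeta})\,(\varphi_\tau*\nu)(\E\alpha(s)+\zeta)\,d\zeta .
\end{equation}
Take $\tau=j\eps$ with $j\in(0,1]$ fixed. Uniformly for $\xi=z+O(\eps)$ we have $(\xi-z)/\sqrt\tau\to0$, so dominated convergence gives
$$\sqrt\tau\,\varphi_\tau*\nu(\xi)\to\frac{\nu(\{z\})}{\theta\sqrt{2\pi}}.$$
In the differentiable case, inserting the first order expansion of $u$ at $z$ in $\varphi_\tau*\nu=-\varphi'_\tau*u$ gives $\varphi_\tau*\nu(\xi)\to|u'(z)|$.

Now let $\eta=o(\eps)$. On $\Omega_\eps$, the continuity of $\rho$ gives $Z(s)-\alpha(s)=\gamma j\eps+o(\eps)$, with a deterministic bound on the remainder. The function $\ell\mapsto D(\alpha,\alpha+\ell)$ is monotone on each side of $0$. We can therefore compare with \eqref{ED} for deterministic $\ell=\gamma j\eps\pm o(\eps)$, and find that
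$$\eps^{1-k}\,\E D(\alpha(s),Z(s))\to\frac{\gamma^2j^{3/2}\nu(\{z\})}{2\theta\sqrt{2\pi}}\quad(k=5/2),\qquad\text{or}\quad\frac{\gamma^2j^2|u'(z)|}2\quad(k=3).$$
The left side is at most $Cj^{-1/2}$. This follows from $|Z-\alpha|\le4L\eps$ and \eqref{ED}, together with \eqref{g2} or \eqref{dens}. Integrating over $j$, we conclude that for $\eta=o(\eps)$
\begin{equation}\label{G1}
\eps^{-k}\cG_1(\eta)\to\frac{\gamma^2\nu(\{z\})}{5\theta\sqrt{2\pi}}\quad(k=5/2),\qquad\text{or}\quad\frac{\gamma^2|u'(z)|}6\quad(k=3).
\end{equation}

2. \emph{The term $\cG_2$.} Let $\eta_0=\int_t^{t'}\rho(s,z)\,ds-\eps\rho_\eps(z)$. Then $|\eta_0|\le2L\eps$, and $\eta_0=o(\eps)$ by Lemma \ref{reg}. Write $M_0=M(t,z)$. On $\Omega_\eps$, the integrand of $\cG_2$ at $\xi=Z(t')-\ell$ equals $(M_0+o(1))\chi(\ell)$, where
\begin{align*}
\chi(\ell)&\triangleq\xi-\eps\rho_\eps(\xi)-\beta(t')\\
&=-\ell+\eta_0-\eta+\int_t^{t'}[\rho(s,Z(s))-\rho(s,z)]\,ds-\eps[\rho_\eps(\xi)-\rho_\eps(z)].
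\end{align*}
In this step each $o(1)$ has a deterministic bound, uniform in $\eta$ and $|\ell|\le4L\eps$. We have $Z(s)-z=-\theta(W(s)-W(t))+O(\eps)$. So Lemma \ref{reg} gives $|\chi(\ell)-(Y-\ell)|\le\mathcal E$ on $\Omega_\eps$, with
\begin{align*}
Y&=\eta_0-\eta,&\mathcal E&=C\eps\Sigma^{3/4}&&(k=5/2),\\
Y&=\eta_0-\eta+\theta\rho_z(t,z)\int_t^{t'}(W(t')-W(s))\,ds,&\mathcal E&=o(1)\,\eps\Sigma&&(k=3).
\end{align*}
In both cases $\E\,\mathcal E^2=o(\eps^k)$. The maximum in $\cG_2$ lies between
$$\tfrac12(M_0-o(1))\big((|Y|-\mathcal E)^+\big)^2\qquad\text{and}\qquad\tfrac12(M_0+o(1))(|Y|+\mathcal E)^2 .$$
For the lower bound take $\ell={\rm sgn}(Y)(|Y|-\mathcal E)^+$. This is allowed because $|Y|-\mathcal E\le|\chi(0)|\le4L\eps$. By the Cauchy--Schwarz inequality, uniformly in $\eta$,
\begin{equation}\label{G2}
\cG_2(\eta)=\big(\tfrac12M_0+o(1)\big)\E Y^2+o(\eps^k).
\end{equation}
Here $\E Y^2=(\eta-\eta_0)^2$ if $k=5/2$, and $\E Y^2=(\eta-\eta_0)^2+\theta^2\rho_z(t,z)^2\eps^3/3$ if $k=3$.

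3. \emph{Conclusion.} Taking $\eta=\eta_0$ in Lemma \ref{dual}, \eqref{G1} and \eqref{G2} gives the stated expansions as upper bounds. In particular $\Delta=O(\eps^k)$. Let $\eta^*$ be a minimizer in Lemma \ref{dual}. Since $\cG_1\ge0$, \eqref{G2} yields $(\eta^*-\eta_0)^2=O(\eps^k)$, so $\eta^*=o(\eps)$. Then \eqref{G1} applies to $\eta^*$, and with \eqref{G2} it gives the matching lower bounds.
\fin

\head{J\quad Proof of Theorem \ref{sharp}}
Let $\rho^0=-h'(0)$. If $h(s)=e^{-\rho^0s}$, then $\rho=\rho_\eps=\rho^0$. Hence $\cG_1(0)=\cG_2(0)=0$ and $\Delta=0$.

Conversely, suppose that $B=0$ wherever it is defined. For each $t$, $\rho(t,\cdot)=\rho^0$ on a dense set, and so everywhere. Thus $b$ is constant and $m(t,s,z)=\varphi_{s-t}*\nu_s(z+b(s-t))$. Choose a continuous $\phi\ge0$ with compact support such that $\int\phi\,d\nu>0$, and $\int\phi\,d\nu_T>0$ if $\nu_T\neq0$. Put
$$n(\tau)=\int\phi(z)\,\varphi_\tau*\nu(z+b\tau)\,dz,$$
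and define $\hat n$ in the same way from $\nu_T$. Both functions are continuous on $[0,T)$. The first is positive, and the second is positive or identically zero. With $g=h'+\rho^0h$, the identity $N=\rho^0M$ gives
$$\int_0^Sg(\tau)n(\tau)\,d\tau+g(S)\hat n(S)=0,\qquad0<S<T.$$
If $\hat n>0$, Gronwall's lemma gives $g=0$. If $\hat n=0$, differentiation gives the same. So $h$ is exponential.
\fin

\end{document}
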